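# Sharp Regret for Learning to Control Partially Observed Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic Gaussian control when the state is hidden and both the dynamics and the noise covariances are unknown. We determine the optimal expected regret, including its leading constant. For every stable system outside a closed null set, the local minimax regret over $T$ rounds is $(2m\sqrt\kappa+o(1))\sqrt T$. Here $m$ is the number of inputs and $\kappa$ is the value of an explicit convex design problem over probing frequencies. One policy attains this constant at all such systems, and no policy improves on it on a set of positive measure. Every optimal policy must stabilize its information in the directions that optimal feedback cannot reveal, and white exploration can lose an unbounded factor. At bounded gains, the worst-case leading term is of order $m\sqrt{nT}$, where $n$ is the order of the system, for any number of outputs.

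## 1 Introduction

Linear quadratic Gaussian (LQG) control is the basic model of reinforcement learning with a hidden continuous state. A learner who does not know the system pays, in control cost, for the data that identify it. When the state is observed, the optimal regret is of order $m\sqrt{nT}$ up to logarithmic and system-dependent factors (Simchowitz and Foster, 2020). When it is hidden, the known upper and lower bounds agree at best in the power of $T$. Tsiamis et al. (2023) pose matching bounds for this case as an open problem, and note that even the dependence on the dimensions is unknown.

The difficulty is that information accumulates at two speeds. Most parameter directions are revealed at rate $T$ by any good controller. The others are revealed only by departures from optimal feedback, which add to the regret. With a hidden state, these departures reach the learner through an unknown filter, so their value depends on their spectrum as well as their energy.

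**Main message: the optimal regret is set by an experimental design in the slow directions.** We show that generically there are exactly $nm$ slow directions, and that they split into $m$ copies of one design problem. Probing one input channel with energy $N$ and the best spectrum costs $N$ and leaves a control loss of $\kappa T/N$. The best balance, summed over channels, is $2m\sqrt{\kappa T}$. We prove that this value is attained and that adaptive policies cannot beat it.

**Relation to prior work.** For a hidden state, Simchowitz et al. (2020) and Athrey et al. (2024) prove $\widetilde O(\sqrt T)$ regret. Lale et al. (2020) obtain polylogarithmic regret under a persistent excitation assumption. Ziemann and Sandberg (2025) prove $\Omega(\sqrt T)$ lower bounds for a class of partially observed systems. Liu (2026a,b) studies minimax rates for structured regulators and for fixed LQG families. To our knowledge, none of these bounds have matching constants.

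Wang and Janson (2021) compute exact asymptotics for one fully observed algorithm, and arXiv:2612.11287 derives sharp constants for a related probing problem. Colin et al. (2023) argue for early exploration within an approximate model of the regret. Frequency-domain input design is classical (Mehra, 1974). Wagenmaker et al. (2021) develop task-optimal input design for pure exploration with an observed state.

We use several existing ideas.

- With an observed state, perturbations that preserve the closed loop appear in Polderman (1986), and Simchowitz and Foster (2020) compute their effect on the optimal gain.
- Placing a Gaussian prior on an adaptive regression is the Bayesian embedding used by Kumar (1990).
- Lai and Wei (1982) analyze least squares when the rescaled design has a deterministic limit. Shen et al. (2026) require such a limit only along the target, call this *directional stability*, and use it to analyze one-step estimators. We adapt their notion in Section 3.

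**Application to dimension dependence.** The constant is bounded by an effective order: the sum of the squared Hankel singular values of the optimal closed loop. This gives a leading term of order $m\sqrt{nT}$ at bounded gains, and of order $m\sqrt{pT}$ with $p$ outputs and a fixed decay rate. Both orders are attained.

The paper has three main results.

- **An optimal policy.** Spectrally designed probing followed by one Gauss–Newton step has regret at most $2m\sqrt{\kappa T}+O(T^{9/20})$ (Sections 4–5).
- **A matching lower bound.** The constant cannot be improved in the local minimax sense, nor on any set of systems of positive measure (Section 6).
- **Necessity of directional stability.** All optimal policies collect the same limiting information in the slow directions (Section 6).

### 1.1 Data and Statistical Model

**Data.** Outputs $y_t\in\mathbb R^p$ and inputs $u_t\in\mathbb R^m$ satisfy
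$$x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0\in\mathbb R^n,$$
where the $e_t$ are i.i.d. $\mathcal N(0,\Sigma)$. This is the innovations form of a hidden-state model with jointly Gaussian process and measurement noise and a steady-state Kalman filter.

A policy chooses $u_t$ from $y_0,\dots,y_t$ and independent randomness. It knows the dimensions, the horizon $T$ and the cost matrices $Q,R\succ0$. Its regret is
$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t<T}\big(y_t^\top Qy_t+u_t^\top Ru_t\big)-T\lambda(\theta),$$
where $\lambda(\theta)$ is the optimal long-run average cost.

**Statistical model.** The unknown parameter is $\theta=(A,B,C,L,\Sigma)$. It ranges over the open set $\Theta$ on which $\Sigma\succ0$ and both $A$ and $A_f:=A-LC$ have spectral radius below one.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $|v|_M^2=v^\top Mv$, and $\|\cdot\|$ for the $\ell^2$ norm of a signal over the time interval under discussion. The signal $(z-A)^{-1}w$ has value $\sum_{i<t}A^{t-1-i}w_i$ at time $t$. Constants in $\lesssim$ and $O(\cdot)$ are uniform over compact parameter sets.

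### 1.2 The Regret Constant

Let $P$ be the stabilizing solution of
$$P=C^\top QC+A^\top PA-A^\top PB\Psi^{-1}B^\top PA,\qquad \Psi=R+B^\top PB.$$
Set $s_t=(x_t,e_t)$ and $G=[A\ \ L]$. The optimal input is $Ks_t$, where
$$K=[K_x\ \ K_e]=-\Psi^{-1}B^\top PG,\qquad G_c=[A_c\ \ L_c]=G+BK.$$
The stationary state covariance under optimal control solves $\Gamma=A_c\Gamma A_c^\top+L_c\Sigma L_c^\top$. Put $H=P\Gamma P$.

**Definition 1 (Regular system).** A system is *regular* if $(A,C)$ is observable, $\Gamma\succ0$, and $A_c$ and $A_f$ share no eigenvalue. The set of regular systems is $\Theta_{\rm reg}$.

For a probability measure $\xi$ on $[0,\pi]$, define
$$J(\omega)=\operatorname{Re}\big[(e^{i\omega}-A_f)^{-*}C^\top\Sigma^{-1}C(e^{i\omega}-A_f)^{-1}\big],\qquad J_\xi=\int J\,d\xi .$$
The constant is
$$\boxed{\ \kappa(\theta)=\min_\xi\ \operatorname{tr}\big(P\Gamma P\,J_\xi^{-1}\big)\ }$$
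with singular $J_\xi$ assigned the value $+\infty$. For uniform $\xi$, which corresponds to white probing, we write $J_w$ for $J_\xi$ and set $\kappa_w=\operatorname{tr}(HJ_w^{-1})$.

**Lemma 1.** The set $\Theta_{\rm reg}$ is open and has full Lebesgue measure in $\Theta$. On it, $H\succ0$, $J_w\succ0$, and the minimizing matrix $J_*=J_\xi$ is unique. The function $\kappa$ is positive, locally Lipschitz and invariant under changes of state basis.

Regret measures the energy of the deviation $\eta_t=u_t-Ks_t$.

**Lemma 2.** Every policy satisfies $\mathrm{Reg}_T\le\mathbb E\sum_{t<T}|\eta_t|_\Psi^2$. If $\mathrm{Reg}_T\le T^{2/3}$ and $T'=T-2\lceil T^{1/3}\rceil$, then
$$\mathbb E\sum_{t<T'}|\eta_t|_\Psi^2\le\mathrm{Reg}_T+O(T^{1/3}).$$

## 2 Slow Directions

Any candidate $\theta'$ defines a filter on the observed data:
$$x'_{t+1}=A'x'_t+B'u_t+L'(y_t-C'x'_t),\qquad s'_t=(x'_t,\ y_t-C'x'_t).$$
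Unless stated otherwise, $x'_0=0$. The filter predicts $y_t$ by $C'x'_t$.

Let $\Delta=(\Delta_A,\Delta_B,\Delta_C,\Delta_L)$. The derivative of the predicted signal at $\theta$ in direction $\Delta$ is
$$\psi(\Delta)=\Delta_Cx+C(z-A_f)^{-1}\{V(\Delta)s+\Delta_B(u-Ks)\},\tag{1}$$
where $x,s$ come from the filter of $\theta$ and
$$V(\Delta)=[V_x\ \ V_e]=[\Delta_A-L\Delta_C\ \ \ \Delta_L]+\Delta_BK.$$
Under optimal control, $\psi(\Delta)$ is a filter of $e$ with transfer function
$$\Xi_\Delta(z)=\Delta_C(z-A_c)^{-1}L_c+C(z-A_f)^{-1}\{V_x(z-A_c)^{-1}L_c+V_e\}.$$

Changes of basis have tangent directions $\gamma(S)=(SA-AS,\,SB,\,-CS,\,SL)$, which form a space $\mathcal G$. The *slow directions* are
$$W(D)=\big(-D\Psi^{1/2}K_x,\ D\Psi^{1/2},\ 0,\ -D\Psi^{1/2}K_e\big),\qquad D\in\mathbb R^{n\times m}.$$
They form the space $\mathcal W=\{\Delta:\Delta_C=0,\ V(\Delta)=0\}$. Let $\mathcal U=(\mathcal G+\mathcal W)^\perp$.

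**Lemma 3 (Slow directions).** Let $\theta$ be regular.

1. The derivative of $K$ along $W(D)$ is $-\Psi^{-1/2}D^\top PG_c$.
2. The map $\gamma$ is injective, $\mathcal G\cap\mathcal W=\{0\}$, and $\Xi_\Delta\equiv0$ if and only if $\Delta\in\mathcal G\oplus\mathcal W$.

To leading order, an error $W(D)$ thus costs $\operatorname{tr}(D^\top HD)$ per round. By (1), it is visible only through $C(z-A_f)^{-1}D\Psi^{1/2}\eta$. Appendix A proves Lemmas 1–3.

## 3 Directional Stability

A constant error in the feedback gain is confounded with a change in the closed loop, so we remove it before measuring information. Regress $T^{-1/4}\Psi^{1/2}u_t$ on $s_t$ by least squares over $t<T'$. Let $r^j$ be the $j$th coordinate of the residual signal.

For a finitely supported real scalar signal $r$, put
$$\mathcal I(r)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_tr_te^{-it\omega}\Big|^2J(\omega)\,d\omega .$$
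By Parseval's identity, with the norm taken over all times,
$$v^\top\mathcal I(r)v=\|\Sigma^{-1/2}C(z-A_f)^{-1}vr\|^2,\qquad \mathcal I(r)=\|r\|^2J_\xi\ \text{ for some }\xi.\tag{2}$$

**Definition 2.** A sequence of policies is *directionally stable* with limit $J_\infty(\theta)$ if, for every $j$, every $\delta>0$ and every compact $\mathcal K\subset\Theta_{\rm reg}$,
$$\int_{\mathcal K}\mathbb P_\theta\big(|\mathcal I(r^j)-J_\infty(\theta)|>\delta\big)\,d\theta\to0.$$
It is *white near* $\theta_0$ if, for every $j$, $\mathcal I(r^j)-\|r^j\|^2J_w\to0$ in probability, uniformly over a neighborhood of $\theta_0$.

## 4 One-Step Policy

Fix a compact set $\mathcal S\subset\Theta_{\rm reg}$. Theorem 1 removes the need to know it. Set $T_1=\lceil T^{9/20}\rceil$, $k=\lceil T^{3/5}\rceil$ and $T_2=2mk$. Hats denote quantities computed from the pilot estimate.

1. **Pilot.** For $T_1$ rounds, play i.i.d. $\mathcal N(0,I)$ inputs. Let $\mu(\theta)$ collect the stationary moments $\mathbb Ey_ty_t^\top$ and $\mathbb Ey_{t+i}[u_t^\top\ y_t^\top]$, $1\le i\le2n$, under these inputs. Choose $\hat\theta\in\mathcal S$ whose moments are closest to the sample moments.

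2. **Probe.** Let $\xi$ be optimal for $\hat\theta$. By the Fejér–Riesz theorem, there is a real signal $g_0,\dots,g_{k-1}$ with
$$\sum_tg_tg_{t+l}=(1-l/k)\int\cos(l\omega)\,d\xi,\qquad 0\le l<k.$$
Divide the next $T_2$ rounds into $m$ slots of length $2k$, and play $u_t=\hat K\hat s_t+\zeta_t$. In the first half of slot $j$, the $j$th coordinate of $\hat\Psi^{1/2}\zeta$ runs through $(\hat\kappa T)^{1/4}g$. All other entries are zero.

3. **Correct.** Set $\tilde\theta=\hat\theta+\hat\Delta$, where
$$\hat\Delta=\arg\min_{\Delta\in\hat{\mathcal W}\oplus\hat{\mathcal U}}\ \sum_{t=T_1}^{T_1+T_2-1}\big|y_t-\hat C\hat x_t-\hat\psi_t(\Delta)\big|^2_{\hat\Sigma^{-1}}.$$

4. **Commit.** Run the optimal controller of $\tilde\theta$, with its filter restarted at zero.

The policy switches permanently to $u_t=0$ if a prescribed input has norm above $T$, if the regression is singular, or if $\tilde\theta\notin\Theta$.

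## 5 Asymptotic Analysis

**Theorem 1 (Upper bound).** Uniformly over $\theta\in\mathcal S$, the one-step policy satisfies
$$\mathrm{Reg}_T(\theta)\le2m\sqrt{\kappa(\theta)T}+O(T^{9/20}).$$
Consequently, a single sequence of policies has $\mathrm{Reg}_T(\theta)\le2m\sqrt{\kappa(\theta)T}+o(\sqrt T)$ uniformly on every compact subset of $\Theta_{\rm reg}$.

*Proof sketch.* To leading order, probing costs $m\sqrt{\kappa T}$. By (1), the regressors in the slow directions are determined by the pilot, up to a transient. They carry information $\sqrt{\kappa T}J_*$ per channel and are asymptotically orthogonal to the other regressors. The commit phase then costs $mT\operatorname{tr}\{H(\sqrt{\kappa T}J_*)^{-1}\}=m\sqrt{\kappa T}$. Appendix B gives the full proof.

**Instantiation: dependence on the dimensions.** Let $F(z)=Q^{1/2}\{I+C(z-A)^{-1}L\}\Sigma^{1/2}$ be the open-loop noise response. Let $F^c(z)=\sum_{i\ge0}F^c_iz^{-i}$ map $\Sigma^{-1/2}e$ to $(Q^{1/2}y,R^{1/2}u)$ under optimal control. Write $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm and set $n_{\rm eff}=\operatorname{tr}(P\Gamma)$.

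**Proposition 1.** Every regular system satisfies
$$\kappa\le\kappa_w\le\|F\|_\infty^2\,n_{\rm eff},\qquad n_{\rm eff}\le\min\Big\{n\|F^c\|_\infty^2,\ \ p\sum_ii\,\|F_i^c\|_{\rm op}^2\Big\}.$$
Conversely, take $Q=I$, $R=I$, any $n,m,p$ and any $a\in(0,1)$. There is a regular system with $\|F\|_\infty=\|F^c\|_\infty=1+a$ and
$$\kappa=a^2(1-a)^2\,n,\qquad \kappa_w=a^2(1-a^2)\,n.$$
When $n=p$, it can be chosen with $F_i^c=0$ for all $i\ge2$.

The proof is in Appendix C. In these examples $\kappa_w/\kappa=(1+a)/(1-a)$, which is unbounded.

## 6 Efficiency Theory

**Theorem 2 (Lower bound).** Consider any sequence of policies. Let $\theta_0$ be regular, and let $\rho_T\to0$ with $T^{1/4}\rho_T\to\infty$.

1. $\displaystyle\liminf_{T}\ \sup_{|\theta-\theta_0|\le\rho_T}\mathrm{Reg}_T(\theta)/\sqrt T\ge2m\sqrt{\kappa(\theta_0)}$.
2. For Lebesgue-almost every $\theta\in\Theta$, $\ \limsup_T\mathrm{Reg}_T(\theta)/\sqrt T\ge2m\sqrt{\kappa(\theta)}$.
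3. If the policies are white near $\theta_0$, part 1 holds with $\kappa_w$ in place of $\kappa$.

*Proof sketch.* Perturb the slow directions at scale $T^{-1/4}$ and the closed loop at scale $T^{-1/2}$. Under any low-regret policy, the resulting experiment is close in total variation to a Gaussian linear regression. A wide Gaussian prior then bounds the posterior loss on each trajectory, up to small errors, below by $\sum_j[\|r^j\|^2+\operatorname{tr}\{H\mathcal I(r^j)^{-1}\}]$. By (2), each summand is at least $2\sqrt\kappa$. Appendix D gives the full proof.

Together, Theorems 1 and 2 show that at every regular $\theta_0$,
$$\inf_{\text{policies}}\ \sup_{|\theta-\theta_0|\le\rho_T}\frac{\mathrm{Reg}_T(\theta)}{\sqrt T}\ \longrightarrow\ 2m\sqrt{\kappa(\theta_0)}.$$

The trajectory-wise bound has a unique minimizer, which constrains every optimal policy.

**Theorem 3 (Optimality forces directional stability).** Suppose $\mathrm{Reg}_T(\theta)\le2m\sqrt{\kappa(\theta)T}+o(\sqrt T)$ uniformly on compact subsets of $\Theta_{\rm reg}$. Then the policies are directionally stable with limit $\sqrt{\kappa(\theta)}\,J_*(\theta)$.

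## 7 Discussion

These results give matching upper and lower bounds, with the exact constant, for almost every stable partially observed system of known order. They are asymptotic: the remainder in Theorem 1 depends on the dimensions and on the conditioning of $\mathcal S$.

We do not treat non-regular systems, unstable plants or an unknown horizon. Prior knowledge about the noise, including independence of process and measurement noise, can restrict the model. Theorem 1 still applies in such a submodel, but the optimal constant there may be smaller.

# Appendix

- Appendix A proves Lemmas 1–3.
- Appendix B analyzes the one-step policy.
- Appendix C proves the dimension bounds.
- Appendix D proves the lower bound and the necessity of directional stability.

We repeatedly use that a compact set of stable matrices has uniformly geometrically decaying powers. The associated filters are therefore uniformly bounded on $\ell^2$.

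## A Structural lemmas

**Proof of Lemma 1.** The derivative in $P$ of the Riccati equation is the invertible map $X\mapsto X-A_c^\top XA_c$. Hence $P$, $K$ and $\Gamma$ are real analytic on $\Theta$. Regularity is the nonvanishing of an analytic function: the product of two Gramian determinants and a resultant. Scaling $(A,L)$ to zero shows that $\Theta$ is connected, and Appendix C exhibits a regular point for all $n,m,p$. The non-regular set is therefore closed and null.

We have
$$P=C^\top QC+K_x^\top RK_x+A_c^\top PA_c.\tag{3}$$
If $v^\top Pv=0$, then $K_xA_c^iv=0$ and $CA_c^iv=0$ for all $i$. This gives $CA^iv=0$ for all $i$, so $v=0$. Thus $H\succ0$. The matrix $J_w$ is the observability Gramian of $(A_f,\Sigma^{-1/2}C)$, so it is positive definite.

The set $\{J_\xi\}$ is compact and convex. The function $\operatorname{tr}(HJ^{-1})$ is strictly convex and diverges at singular matrices. So $J_*$ exists, is unique, and is locally uniformly positive definite. Using the optimal $\xi$ of one system at a nearby system gives the Lipschitz bound. A change of basis transforms $H$ and $J(\omega)$ by the same congruence, which preserves $\kappa$. ∎

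**Proof of Lemma 2.** We may assume the inputs are square integrable, since otherwise both sides of the first claim are infinite. Completing the square gives
$$|y_t|_Q^2+|u_t|_R^2+|x_{t+1}|_P^2=|\eta_t|_\Psi^2+|Cx_t+e_t|_Q^2+|Gs_t|^2_{P-PB\Psi^{-1}B^\top P}.$$
Since $e_t$ is independent of $x_t$, the last two terms have total mean $\mathbb E|x_t|_P^2+\lambda$. Put $a_t=\mathbb E\sum_{i<t}|\eta_i|^2_\Psi$. Telescoping yields
$$a_t=\mathrm{Reg}_t+\mathbb E|x_t|_P^2,$$
where $\mathrm{Reg}_t$ refers to the same policy stopped at $t$. This proves the first claim.

For the second claim, let $q=\lceil T^{1/3}\rceil$. Costs are nonnegative, so $\mathrm{Reg}_t\le\mathrm{Reg}_T+2q\lambda$ for $T'\le t\le T$. The expected input energy is $O(T)$ and $A$ is stable, so $\sum_{t\le T}\mathbb E|x_t|^2\lesssim T$. Some $t_1\in[T-q,T]$ therefore has $\mathbb E|x_{t_1}|^2\lesssim T^{2/3}$, and hence $a_{t_1}\lesssim T^{2/3}$.

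Now use $x_{t+1}=A_cx_t+L_ce_t+B\eta_t$. It gives $\sum_{t=t_1-q}^{t_1}\mathbb E|x_t|^2\lesssim q+a_{t_1}$. Some $t_2$ in this range has $\mathbb E|x_{t_2}|^2\lesssim T^{1/3}$. Then $a_{T'}\le a_{t_2}\le\mathrm{Reg}_T+O(T^{1/3})$. ∎

**Proof of Lemma 3.** Let dots denote derivatives along $W(D)$. Then $\dot G_c=B\dot K$. Also $RK+B^\top PG_c=0$ identically in $\theta$. Differentiating (3) and using this identity gives $\dot P=A_c^\top\dot PA_c$, so $\dot P=0$. Differentiating the identity itself gives $\Psi\dot K=-\Psi^{1/2}D^\top PG_c$, which is part 1.

For part 2, direct substitution gives
$$V(\gamma(S))=[SA_c-A_fS\ \ \ SL_c].$$
The map $S\mapsto SA_c-A_fS$ is invertible because the spectra are disjoint. Hence $\gamma(S)\in\mathcal W$ forces $S=0$.

Given $\Delta$, solve $V_x=SA_c-A_fS=(z-A_f)S-S(z-A_c)$ for $S$. Then
$$\Xi_\Delta=(\Delta_C+CS)(z-A_c)^{-1}L_c+C(z-A_f)^{-1}(V_e-SL_c).$$
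The two terms are strictly proper and have no common pole, so their sum vanishes exactly when both do. The pair $(A_c,L_c)$ is controllable and $(A_f,C)$ is observable. Thus $\Xi_\Delta\equiv0$ if and only if $\Delta_C=-CS$ and $V_e=SL_c$, that is, if and only if $\Delta-\gamma(S)\in\mathcal W$. ∎

## B Analysis of the one-step policy

### B.1 Two deterministic lemmas

**Lemma 4.** Let $\theta,\hat\theta\in\mathcal S$ satisfy $|\mu(\theta)-\mu(\hat\theta)|\le\delta$, with $\delta$ small. After a change of basis of $\theta$ that is bounded and has bounded inverse, $\Sigma=\hat\Sigma+O(\delta)$ and
$$(A,B,C,L)=(\hat A,\hat B,\hat C,\hat L)+\Delta^*,\qquad\Delta^*\in\hat{\mathcal W}\oplus\hat{\mathcal U},\quad|\Delta^*|\lesssim\delta.$$

*Proof.* Let $\Pi$ be the stationary state covariance under the pilot inputs, and define $U,\Lambda$ by
$$\begin{pmatrix}\Pi-BB^\top&U\\U^\top&\Lambda\end{pmatrix}=\begin{pmatrix}A\\C\end{pmatrix}\Pi\begin{pmatrix}A\\C\end{pmatrix}^{\!\top}+\begin{pmatrix}L\\I\end{pmatrix}\Sigma\begin{pmatrix}L\\I\end{pmatrix}^{\!\top}.\tag{4}$$
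Then $\mu(\theta)$ consists of $\Lambda$ and $CA^{i-1}[B\ U]$ for $1\le i\le2n$.

Controllability of $(A_c,L_c)$ implies that of $(A,[B\ L])$, so $\Pi\succ0$. The pair $(A,[B\ U])$ is controllable too. Indeed, suppose $v^*A=\alpha v^*$ and $v^*[B\ U]=0$. Then (4) gives $v^*\Pi=\alpha v^*\Pi A_f^\top$, and stability of $A$ and $A_f$ forces $v=0$.

We now follow Ho and Kalman (1966). Let $Y$ and $Z$ be the $n$-step observability and controllability matrices of $(A,[B\ U],C)$. Their $n$th singular values are bounded below on $\mathcal S$. The hypothesis gives
$$YZ=\hat Y\hat Z+O(\delta),\qquad YAZ=\hat Y\hat A\hat Z+O(\delta).$$
Put $S=\hat Y^\dagger Y$. Then $SZ=\hat Z+O(\delta)$, so $S$ and $S^{-1}$ are bounded. Multiplying by $Z^\dagger$ on the right gives $\hat YS=Y+O(\delta)$ and $SA=\hat AS+O(\delta)$. After changing basis by $S$, the matrices $A,B,C,U,\Lambda$ are within $O(\delta)$ of their hatted versions.

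Subtract the two versions of (4). Multiply by $[I\ \ {-L}]$ on the left and by $[I\ \ {-\hat L}]^\top$ on the right. Both noise terms vanish, leaving
$$\Pi-\hat\Pi=A_f(\Pi-\hat\Pi)\hat A_f^\top+O(\delta).$$
Hence $\Pi-\hat\Pi=O(\delta)$, and (4) gives the same bound for $\Sigma-\hat\Sigma$ and $L-\hat L$.

Finally, for $\Delta\in\hat{\mathcal W}\oplus\hat{\mathcal U}$, map $(S,\Delta)$ to the system $\hat\theta+\Delta$ transformed by $I+S$. The derivative at zero is $\hat\gamma(S)+\Delta$. By Lemma 3 and compactness, it is invertible uniformly over $\mathcal S$. The inverse function theorem supplies $\Delta^*$. ∎

**Lemma 5.** Let $|\theta'-\theta|\le\delta$, with $\delta$ small. On a finite interval starting at $t_0$, apply $u=K's'+\zeta$ to the system $\theta$. Let $s^*$ be the optimal closed-loop signal of $\theta$, driven by the same noise from state zero at $t_0$. Put $b_0=|x_{t_0}|+|x'_{t_0}|$. Then
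$$\|\eta-\zeta\|+\|s'-s\|\lesssim\delta\|s^*\|+\delta\|\zeta\|+b_0,\qquad\|s-s^*\|\lesssim\|\eta\|+b_0.\tag{5}$$
If $\zeta=0$ and $(A',B',C',L')=(A,B,C,L)+W(D)+\Delta'$, with $|D|+|\Delta'|$ small, then
$$\|\Psi^{1/2}\eta+D^\top PG_cs^*\|\lesssim(|D|^2+|\Delta'|)\|s^*\|+b_0.\tag{6}$$

*Proof.* The second bound in (5) follows from $x_{t+1}=A_cx_t+L_ce_t+B\eta_t$. With $d=x'-x$,
$$\begin{aligned}d_{t+1}&=A_f'd_t+(G'-G)s_t+(B'-B)u_t-L'(C'-C)x_t,\\ s'-s&=(d,\ -C'd-(C'-C)x),\\ \eta-\zeta&=(K'-K)s+K'(s'-s).\end{aligned}$$
Since $u=Ks+\eta$, the left side of the first bound in (5) is $\lesssim\delta(\|s^*\|+\|\eta\|)+b_0$. For small $\delta$ we can absorb $\delta\|\eta-\zeta\|$, which proves (5).

In the setting of (6), the forcing term in the recursion for $d$ is $D\Psi^{1/2}\eta_t+O(|\Delta'|(|s_t|+|\eta_t|))$, and $C'-C=O(|\Delta'|)$. By (5),
$$\|\eta\|+\|s-s^*\|\lesssim(|D|+|\Delta'|)\|s^*\|+b_0.$$
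So $\|s'-s\|$ is bounded by the right side of (6). It remains to substitute $K'-K=-\Psi^{-1/2}D^\top PG_c+O(|D|^2+|\Delta'|)$, from Lemma 3, into the formula for $\eta$. ∎

### B.2 Proof of Theorem 1

We first analyze the policy without the input threshold and restore it in Step 6. Call an event *negligible* if its probability is $O(T^{-q})$ for every $q$. Write $X=O_*(a_T)$ if, outside the negligible events discarded so far, every $L^q$ norm of $X$ is $O(a_T)$. Set $\delta=T^{-1/5}$.

We use one standard fact. Sample covariances of a stable Gaussian linear process over $N$ steps differ from their stationary values by $O(N^{-1/2})$ in every $L^q$. Summability of the covariances gives the case $q=2$, and Gaussian hypercontractivity gives the rest.

**Step 1: The pilot.** The sample moments have error $O_*(T^{-9/40})$. Discard the negligible event that this error exceeds $\delta/2$, and represent $\theta$ as in Lemma 4. This changes neither $\eta$ nor $\kappa$. The representation depends only on the pilot data, which are independent of later noise. The pilot phase contributes $O(T^{9/20})$ to $\mathbb E\sum|\eta_t|_\Psi^2$.

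**Step 2: The cost of probing.** Apply (5) with $\theta'=\hat\theta$. Here $b_0=O_*(1)$, $\|s^*\|=O_*(T^{3/10})$ and $\|\hat\Psi^{1/2}\zeta\|^2=m\sqrt{\hat\kappa T}$. Thus
$$\|\eta-\zeta\|=O_*(T^{1/10}),\qquad\|\hat s-s^*\|=O_*(T^{1/4}).\tag{7}$$
Since $\hat\kappa-\kappa$ and $\hat\Psi-\Psi$ are $O(\delta)$, this phase contributes $m\sqrt{\kappa T}+O(T^{7/20})$. The probe vanishes during the last $k$ rounds, so (7) also shows that the state at the end of the phase is $O_*(T^{1/10})$.

**Step 3: Stabilization of the design.** Write
$$\Delta=T^{-1/4}\hat W(D)+T_2^{-1/2}v,\qquad v\in\hat{\mathcal U}.$$
Let $\varphi_t$ be the matrix of the map $(D,v)\mapsto\hat\psi_t(\Delta)$, and let $\mathsf G=\sum_t\varphi_t^\top\hat\Sigma^{-1}\varphi_t$, summed over the probing phase. In (1), the data before $T_1$ contribute a transient of norm $O_*(1)|\Delta|$. We consider the three blocks of $\mathsf G$.

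*Slow block.* Up to $O_*(T^{-1/4})$ in norm, the slow regressors are
$$\varphi^\circ(D)=T^{-1/4}\hat C(z-\hat A_f)^{-1}D\hat\Psi^{1/2}\zeta.$$
These are deterministic given the pilot. The response to each slot is exponentially small outside that slot. The Fourier coefficients of $\hat J$ decay geometrically, so $\hat{\mathcal I}(g)=\hat J_*+O(1/k)$. By (2), up to $O_*(T^{-1/4})$, the slow block is the quadratic form
$$\mathsf G_w(D)=\sqrt{\hat\kappa}\sum_{j=1}^mD_j^\top\hat J_*D_j,$$
where $D_j$ is the $j$th column of $D$.

*Fast block.* By (1) and (7), $\|\hat\psi(v)-\hat\Xi_ve\|=O_*(T^{1/4})|v|$, where the filter $\hat\Xi_v$ starts at $T_1$. Up to $O_*(T^{-1/20})$, the fast block is therefore
$$\mathsf G_u(v)=\|\hat\Sigma^{-1/2}\hat\Xi_v\Sigma^{1/2}\|_{\mathcal H_2}^2.$$
By Lemma 3 and compactness, this form is uniformly positive definite on $\hat{\mathcal U}$.

*Cross block.* Given the pilot, the inner product of $\varphi^\circ(D)$ with $\hat\Xi_ve$ is centered Gaussian with variance $O(|D|^2|v|^2)$. After normalization, and including the approximation errors above, the cross block is $O_*(T^{-1/20})$.

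Altogether, $\mathsf G=\operatorname{diag}(\mathsf G_w,\mathsf G_u)+O_*(T^{-1/20})$. After discarding a negligible event, $\mathsf G^{-1}$ is bounded.

**Step 4: The one-step error.** The predictor is a twice continuously differentiable function of the parameter, with values in the bounded filters of $(u,y)$. Hence
$$y_t-\hat C\hat x_t=e_t+\hat\psi_t(\Delta^*)+w_t,\qquad\|w\|=O_*(\delta^2T^{3/10})=O_*(T^{-1/10}).$$
Let $(\check D,\check v)$ be the coordinates of $\hat\Delta-\Delta^*$. The normal equations give
$$(\check D,\check v)=\mathsf G^{-1}\sum_t\varphi_t^\top\hat\Sigma^{-1}(e_t+w_t).$$
The regressors are predictable and $\sum_t|\varphi_t|^2=O_*(1)$. By the Burkholder–Davis–Gundy inequality, the martingale term is $O_*(1)$. The same inequality lets us replace its slow regressors by $\varphi^\circ$, with error $O_*(T^{-1/4})$. Cauchy–Schwarz bounds the term in $w$. Thus $\check v=O_*(1)$ and
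$$\check D=\mathsf G_w^{-1}\sum_t(\varphi_t^\circ)^\top\hat\Sigma^{-1}e_t+O_*(T^{-1/20}).$$
Given the pilot, the leading term is centered Gaussian with covariance $\mathsf G_w^{-1}+O(\delta)$. With the expectation restricted to the retained event, it follows that
$$\mathbb E\operatorname{tr}(\check D^\top H\check D)\le m\sqrt\kappa+O(T^{-1/20}).\tag{8}$$
Discard the negligible event $|\check D|+|\check v|>T^{1/20}$. For large $T$, $\tilde\theta$ is then in $\Theta$ and close to $\theta$.

**Step 5: The cost of committing.** Since $\hat W-W=O(\delta)$, the error of $\tilde\theta$ in $(A,B,C,L)$ is $W(T^{-1/4}\check D)+\Delta'$ with $\Delta'=O_*(T^{-3/10})$. Apply (6) with $b_0=O_*(T^{1/10})$ and $\|s^*\|=O_*(\sqrt T)$:
$$\|\Psi^{1/2}\eta+T^{-1/4}\check D^\top PG_cs^*\|=O_*(T^{1/5}).$$
Given the first two phases, $G_cs_t^*$ is centered with covariance at most $\Gamma$. By (8), this phase contributes at most $m\sqrt{\kappa T}+O(T^{9/20})$.

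**Step 6: Discarded events.** The preceding bounds give $\|u\|=O_*(\sqrt T)$ over the whole horizon, so exceeding the input threshold is negligible. The actual policy always has $|u_t|\le T$, and $A$ is stable. Hence $\sum_t|\eta_t|^2$ has a polynomially bounded second moment. By Cauchy–Schwarz, all negligible events together contribute $o(1)$. Summing the phases and applying Lemma 2 proves the first claim.

For the second claim, take increasing compact sets $\mathcal S_i$ whose interiors cover $\Theta_{\rm reg}$. At horizon $T$, use $\mathcal S_{i(T)}$, where $i(T)\to\infty$ slowly enough that the remainder is $o(\sqrt T)$. ∎

## C Dimension bounds

**Proof of Proposition 1.** The quantity $v^\top Pv$ is the least noiseless cost from state $v$, so it is at most the cost of playing zero. We also have the identity
$$Q^{1/2}C(z-A)^{-1}=F(z)\,\Sigma^{-1/2}C(z-A_f)^{-1}.$$
By Parseval's identity, $P\preceq\|F\|_\infty^2J_w$. Thus $PJ_w^{-1}P\preceq\|F\|_\infty^2P$, and $\kappa\le\kappa_w\le\|F\|_\infty^2n_{\rm eff}$.

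By (3), $P$ and $\Gamma$ are the observability and controllability Gramians of $F^c$. Hence $n_{\rm eff}=\sum_ii|F_i^c|^2$ is the squared Hilbert–Schmidt norm of its Hankel operator. This operator has rank at most $n$ and norm at most $\|F^c\|_\infty$. Each $F_i^c$ has $p$ columns. Both bounds on $n_{\rm eff}$ follow.

For the examples, write $n=ql$ with $q\le p$. One can always take $q=1$, and one can take $l=1$ when $n=p$. Set $B=0$ and $\Sigma=I$. Let the first $q$ outputs be
$$y_{t,i}=e_{t,i}+a\,e_{t-l,i},$$
each realized by a shift register of length $l$, and let the other outputs be white noise.

Then $(A,C)$ is observable, $P=I$, $\Gamma=a^2I$, and $A_c=A$ is nilpotent. The eigenvalues of $A_f$ solve $z^l=-a$, so the system is regular. Both $\mathcal H_\infty$ norms equal $1+a$. Each block of $C(z-A_f)^{-1}$ is
$$\frac{(z^{-1},\dots,z^{-l})}{1+az^{-l}}.$$
This gives $J_w=I/(1-a^2)$ and $\operatorname{tr}J(\omega)\le n/(1-a)^2$. Since $\operatorname{tr}(J^{-1})\ge n^2/\operatorname{tr}J$, we get $\kappa\ge a^2(1-a)^2n$. Equality holds for the uniform measure on the solutions of $e^{il\omega}=-1$, folded onto $[0,\pi]$, because then $J_\xi=I/(1-a)^2$. By continuity, nearby systems with $B\neq0$ have nearly the same constants. ∎

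## D Efficiency theory

### D.1 A local Bayes bound

Fix a regular $\theta_0$. Matrices without the subscript $h$ refer to $\theta_0$, and signal norms are taken over $t<T'$. Put $\varepsilon=T^{-1/4}$.

For $h=(D,E)\in\mathbb R^{n\times m}\times\mathbb R^{n\times(n+p)}$, define $\theta_h$ by keeping $C,\Sigma$ and setting
$$B_h=B+\varepsilon D\Psi^{1/2},\qquad G_h=G-\varepsilon D\Psi^{1/2}K+\varepsilon^2E.$$
For $\tau\ge2$, let $\nu_\tau$ give the entries of $D$ and $E$ independent centered Gaussian laws, with variances $\tau^2$ and $\tau^4$ respectively.

Throughout this subsection, assume that for some $c\ge0$, along a sequence of horizons,
$$\nu_\tau\{h:\theta_h\in\Theta,\ \mathrm{Reg}_T(\theta_h)\le c\sqrt T\}\to1\quad\text{for every }\tau.\tag{9}$$
In Steps 1 and 2, we fix $h$ and consider only horizons at which it belongs to the set in (9). Constants in these two steps may depend on $h$.

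**Step 1: Reduction to a linear model.** Let $\bar x,\bar s$ be the filter of $\theta_0$ run on the data. Define the observable signals
$$\chi=\varepsilon\Psi^{1/2}(u-K\bar s),\qquad\sigma=\varepsilon^2\bar s.$$
Under $\theta_h$, put $d=x-\bar x$ and $\eta=u-K_hs$. Then $s-\bar s=(d,-Cd)$. Subtracting the two state recursions gives two exact expressions:
$$\begin{aligned}d_{t+1}&=A_fd_t+\varepsilon D\Psi^{1/2}(u_t-Ks_t)+\varepsilon^2Es_t\\&=A_{f,h}d_t+D\chi_t+E\sigma_t.\end{aligned}\tag{10}$$
Lemma 2 gives $\mathbb E\|\Psi_h^{1/2}\eta\|^2\le(c+o(1))\sqrt T$, and hence $\mathbb E\|s\|^2\lesssim T$. Since $K_h-K=O(\varepsilon)$, we have $\mathbb E\|u-Ks\|^2\lesssim\sqrt T$. The first line of (10) now yields $\mathbb E\|d\|^2\lesssim1$.

Define $\tilde d=(z-A_f)^{-1}(D\chi+E\sigma)$. By the second line of (10),
$$d-\tilde d=(z-A_f)^{-1}(A_{f,h}-A_f)d,$$
so $\mathbb E\|d-\tilde d\|^2\lesssim\varepsilon^2$.

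Let $\tilde{\mathbb P}_h$ be the law of the first $T'$ rounds when the same policy receives outputs with conditional law $\mathcal N(C\bar x_t+C\tilde d_t,\Sigma)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_{\theta_h}\,\|\,\tilde{\mathbb P}_h)=\tfrac12\mathbb E\|\Sigma^{-1/2}C(d-\tilde d)\|^2\to0.$$
The total variation distance therefore tends to zero. In the new model, the conditional mean is affine in $h$ with predictable coefficients.

**Step 2: The loss.** By Lemma 3, $K_h=K-\varepsilon\Psi^{-1/2}D^\top PG_c+O(\varepsilon^2)$. With the bounds of Step 1, this gives
$$\mathbb E\big\|\varepsilon\Psi_h^{1/2}\eta-(\chi+D^\top PG_c\sigma)\big\|^2\lesssim\varepsilon^2.\tag{11}$$
So the loss $\ell=\|\chi+D^\top PG_c\sigma\|^2$ satisfies $\mathbb E\ell\le c+o(1)$.

The signal $\bar s$ differs from the optimal closed-loop signal of $\theta_h$ by expected energy $O(\sqrt T)$. Hence, in probability,
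$$\hat\Omega:=\sum_t\sigma_t\sigma_t^\top\to\Omega:=\operatorname{diag}(\Gamma,\Sigma)\succ0.$$

Regress $\chi$ on $\sigma$, writing $\chi=M\sigma+\bar r$ with $\sum_t\bar r_t\sigma_t^\top=0$. Then $\bar r$ is also the residual of $\chi+D^\top PG_c\sigma$ on $\sigma$. The residual $r$ of Section 3, computed at $\theta_h$, is that of $\varepsilon\Psi_h^{1/2}\eta$ on $\varepsilon^2s$. By (11), the two responses are bounded in probability and differ by $o(1)$. The regressors also differ by $o(1)$, and their Gram matrix has a nonsingular limit. Therefore
$$\|r-\bar r\|\to0\quad\text{and}\quad\mathcal I_{\theta_h}(r^j)-\mathcal I(\bar r^j)\to0\qquad\text{in probability}.\tag{12}$$

**Step 3: Averaging over the prior.** Let $\tilde{\mathbb P}$ be the joint law of $h\sim\nu_\tau$ and data from $\tilde{\mathbb P}_h$. From now on, constants depend on neither $h$ nor $\tau$.

By (9), Steps 1–2 and the reverse Fatou lemma,
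$$\limsup_T\tilde{\mathbb E}[\ell\wedge b]\le c\quad\text{for every }b>0.$$
Likewise, $\hat\Omega\to\Omega$ in $\tilde{\mathbb P}$-probability. Define the observable event
$$\mathcal A=\{(1-1/\tau)\Omega\preceq\hat\Omega\preceq2\Omega,\ \ \|\chi\|^2\le\tau^3\}.$$
When $\hat\Omega\preceq2\Omega$, we have $\|\chi\|^2\le2\ell+O(|D|^2)$. Markov's inequality, applied to $\ell\wedge\tau^3$ and to $|D|^2$, gives $\limsup_T\tilde{\mathbb P}(\mathcal A^c)\lesssim1/\tau$.

On $\mathcal A$, we have $\ell\le2\tau^3+O(|D|^2)$. This bound is integrable and its law does not depend on $T$, so we may let $b\to\infty$. We obtain
$$\limsup_T\tilde{\mathbb E}[\ell\,1_{\mathcal A}]\le c,\qquad\liminf_T\tilde{\mathbb P}(\mathcal A)\ge1-O(1/\tau).\tag{13}$$

**Step 4: The posterior loss.** The policy's contribution to the likelihood does not involve $h$. The posterior is therefore Gaussian, with precision form
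$$\tau^{-2}|D|^2+\tau^{-4}|E|^2+\|\Sigma^{-1/2}C(z-A_f)^{-1}(D\chi+E\sigma)\|^2.$$
Fix $j$. Restrict this form to the subspace on which $D$ has $j$th column $v$, its other columns vanish, and $E=-DM$. On this subspace, $D\chi+E\sigma=v\bar r^j$.

On $\mathcal A$, we have $|M|^2\lesssim\tau^3$. By (2), the matrix of the restricted form is then at most
$$\mathcal I_j:=\mathcal I(\bar r^j)+\alpha J_w$$
for a deterministic $\alpha>0$ with $\alpha=O(1/\tau)$.

For any precision matrix $\mathsf Q\succ0$ and matrices $X,Y$ with $XY=I$, Cauchy–Schwarz gives $X\mathsf Q^{-1}X^\top\succeq(Y^\top\mathsf QY)^{-1}$. Take $Y$ to parametrize the subspace and $X$ to extract $D_j$. Then $\operatorname{Cov}(D_j\mid\text{data})\succeq\mathcal I_j^{-1}$.

Let $M_j^\top$ be the $j$th row of $M$. Orthogonality of the regression gives
$$\ell=\sum_{j=1}^m\Big(\|\bar r^j\|^2+|M_j+G_c^\top PD_j|^2_{\hat\Omega}\Big).$$
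Put $N_j=\|\bar r^j\|^2+\alpha$ and $f(N,\mathcal I)=N+\operatorname{tr}(H\mathcal I^{-1})$. Since $G_c\Omega G_c^\top=\Gamma$, on $\mathcal A$ we obtain
$$\tilde{\mathbb E}[\ell\mid\text{data}]\ \ge\ (1-1/\tau)\sum_{j=1}^mf(N_j,\mathcal I_j)-m\alpha.\tag{14}$$
By (2) and convexity of $\{J_\xi\}$, we have $\mathcal I_j=N_jJ_\xi$ for some $\xi$. Hence
$$f(N_j,\mathcal I_j)\ge N_j+\kappa/N_j\ge2\sqrt\kappa.$$
Combining (13) and (14), and letting $\tau\to\infty$, shows that
$$\text{(9) implies }c\ge2m\sqrt{\kappa(\theta_0)}.\tag{15}$$

### D.2 Proof of Theorem 2

**Part 1.** Suppose the claim fails. Then, along a subsequence, the supremum of the regret is at most $c\sqrt T$ for some $0\le c<2m\sqrt{\kappa(\theta_0)}$. For each fixed $h$, eventually $|\theta_h-\theta_0|\le\rho_T$. So (9) holds, contradicting (15).

**Part 2.** We adapt the classical argument that superefficiency occurs only on null sets (van der Vaart, 1998, Section 8.6). Suppose the claim fails. Then there are $c\ge0$, $T_0$ and a compact set $\mathcal K\subset\Theta_{\rm reg}$ of positive measure such that
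$$\mathrm{Reg}_T(\theta)\le c\sqrt T\quad\text{and}\quad c<2m\sqrt{\kappa(\theta)}\qquad\text{for all }\theta\in\mathcal K,\ T\ge T_0.$$

For fixed $h$, the map $\theta_0\mapsto\theta_h$ tends to the identity in $C^1$ near $\mathcal K$. For large $T$, it is injective on $\mathcal K$, has Jacobian at least $1/2$, and maps $\mathcal K$ into a shrinking neighborhood $\mathcal K_T$. Thus
$$\mathrm{Leb}\{\theta_0\in\mathcal K:\theta_h\notin\mathcal K\}\le2\,\mathrm{Leb}(\mathcal K_T\setminus\mathcal K)\to0.$$
Integrate over $h\sim\nu_2$ and apply Fubini's theorem. Along a subsequence, some $\theta_0\in\mathcal K$ satisfies $\nu_2\{h:\theta_h\notin\mathcal K\}\to0$. By absolute continuity, the same holds for every $\nu_\tau$. So (9) holds at $\theta_0$, contradicting (15).

**Part 3.** Argue as in part 1, now with $c<2m\sqrt{\kappa_w}$. By whiteness, (12) and Step 1, we may add to $\mathcal A$ the conditions $\mathcal I_j\preceq(N_j+\alpha)J_w$ without affecting (13). On the smaller event,
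$$f(N_j,\mathcal I_j)\ge N_j+\frac{\kappa_w}{N_j+\alpha}\ge2\sqrt{\kappa_w}-\alpha.$$
Now (13) and (14) give $c\ge2m\sqrt{\kappa_w}$ as $\tau\to\infty$, a contradiction. ∎

### D.3 Proof of Theorem 3

Fix a regular $\theta_0$, an index $j$ and $\delta>0$. By continuity of $\kappa$, (9) holds for every $c>2m\sqrt{\kappa(\theta_0)}$. So (13) holds with $c=2m\sqrt{\kappa(\theta_0)}$.

On the closed cone $\{(N,NJ_\xi):N\ge0\}$, the function $f$ is lower semicontinuous and has compact sublevel sets. Its unique minimizer is $(\sqrt\kappa,\sqrt\kappa J_*)$. Hence there is $\beta>0$ such that $f\ge2\sqrt\kappa+\beta$ whenever $|\mathcal I-\sqrt\kappa J_*|\ge\delta/2$. By (13) and (14),
$$\limsup_T\tilde{\mathbb P}\big(|\mathcal I_j-\sqrt\kappa J_*|\ge\delta/2\big)\lesssim(1+1/\beta)/\tau.$$

Put $p_T(\theta)=\mathbb P_\theta\big(|\mathcal I(r^j)-\sqrt{\kappa(\theta)}J_*(\theta)|>\delta\big)$. The matrix $J_*$ is continuous in $\theta$, by compactness and uniqueness of the minimizer. Using (12), Step 1 and $\alpha=O(1/\tau)$, we conclude that for every regular $\theta_0$,
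$$\lim_{\tau\to\infty}\limsup_T\int p_T(\theta_h)\,\nu_\tau(dh)=0.\tag{16}$$

Let $\mathcal K'\subset\Theta_{\rm reg}$ be a compact neighborhood of the compact set $\mathcal K$. Choose a bounded set of values of $h$ with $\nu_\tau$-mass at least $1/2$. For large $T$, uniformly over these $h$, the map $\theta_0\mapsto\theta_h$ has Jacobian at most $2$ on $\mathcal K'$. By the contraction principle, its image contains $\mathcal K$. Therefore
$$\int_{\mathcal K}p_T(\theta)\,d\theta\le4\int_{\mathcal K'}\int p_T(\theta_h)\,\nu_\tau(dh)\,d\theta_0.$$
Take $\limsup_T$ using the reverse Fatou lemma. Then let $\tau\to\infty$, using (16) and dominated convergence. The left side tends to zero, which is the claimed directional stability. ∎
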